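# Sharp Tail Estimates for the Innovation Probability and the Number of Atoms of Every Ordered Stick-Breaking Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Bansal and Bhattacharyya (2015) showed that the innovation probability of the *ordered stick-breaking process* (OSBP) decays exponentially in the number of atoms, provided that every stick has mean above 1/2. This paper replaces their one-sided bound by two-sided estimates valid for all hyper-parameters. First, we determine the upper tail of the innovation probability within a factor of 13. Second, we give an explicit rate $\Lambda$ such that $n+1$ draws contain more than $k$ atoms with probability at most $e^{-\Lambda}$, and we prove a matching lower bound. The rate is asymptotically exact, uniformly over all hyper-parameter sequences, whenever $\Lambda\gg\log\log k$, and an error of order $\log\log k$ is unavoidable. To our knowledge, the earlier large deviation results for this count concern only the exchangeable Dirichlet and Pitman–Yor cases. For the hyper-parameters of the SUMO algorithm, the innovation probability decays doubly exponentially and the number of atoms has order $\log\log n$.

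## 1. Introduction

Bayesian nonparametric priors let the number of components grow with the data. When mini-batches are processed sequentially, this growth determines how much must be stored. Das et al. (2015) proposed OSBP as a prior over mini-batches and built the sampler SUMO on it. The memory of SUMO scales with $k_t$, the number of atoms used by the first $t$ mini-batches.

Their guarantee concerns the probability $\alpha_k$ of opening a new atom when $k$ atoms are present. Their Theorem 2 gives, if all stick means exceed $1/2$,

$$\mathbb P(\alpha_k>\epsilon)\le\epsilon\quad\text{for }k\ge 2\log_2(1/\epsilon).\tag{1}$$

This bound ignores the precisions of the sticks, has no converse, and does not describe $k_t$ itself. Finer results on $k_t$ are known for identically distributed sticks (Gnedin, 2006) and for the two-parameter exchangeable family (Feng & Hoppe, 1998; Bercu & Favaro, 2025). Neither class contains the prior used by SUMO. We seek estimates that are sharp for every OSBP.

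**Contributions.** Theorem 1 determines $\mathbb P(\alpha_k>\epsilon)$ within an absolute factor for all $k$, $\epsilon$ and hyper-parameters, and it contains Eq. (1). Our main result, Theorem 2, determines $\log\mathbb P(k_{n+1}>k)$ in the same generality, with a non-asymptotic error term. Theorem 3 shows that the $\log\log k$ part of this error cannot be reduced in order. As applications we obtain multi-step predictive bounds and large deviation rates for a non-exchangeable family containing the Pitman–Yor process. We also find the exact growth of $k_t$ under the SUMO prior.

**Structure of the paper.** Section 2 treats the innovation probability and Section 3 the number of atoms. Section 4 compares the results with earlier work. All proofs are in the supplementary material, which follows the references.

**Notation.** Logarithms are natural unless a base is shown. $H(s)=-s\log s-(1-s)\log(1-s)$ is the binary entropy, and $\mathrm{KL}(s\|p)$ is the relative entropy between Bernoulli laws. $\Gamma$ is the gamma function, $(a)_m$ is the rising factorial, and $y^\pm=\max(\pm y,0)$. The letter $C$ denotes absolute constants.

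## 2. Innovation probability: An estimate for all hyper-parameters

This section recalls the model and then sharpens Eq. (1).

### 2.1. Preliminaries

**Ordered stick-breaking process.** Fix means $\mu_j\in(0,1)$ and precisions $\nu_j>0$, and put $a_j=\mu_j\nu_j$, $b_j=(1-\mu_j)\nu_j$. Let $v_j\sim Beta(a_j,b_j)$ be independent, and set

$$\alpha_k=\prod_{j\le k}(1-v_j),\qquad \rho_j=v_j\alpha_{j-1}.$$

The first draw opens atom 1, so $k_1=1$. Given the sticks and the first $t$ draws, the next draw repeats atom $j\le k_t$ with probability $\rho_j$ and opens a new atom with probability $\alpha_{k_t}$. The values of the atoms play no role below.

**Sticks on the logarithmic scale.** Let $X_j=-\log(1-v_j)$ and $S_k=X_1+\dots+X_k=-\log\alpha_k$. The Laplace exponent $\psi_j(q)=-\log\mathbb E[e^{-qX_j}]$ is

$$\psi_j(q)=\log\frac{\Gamma(b_j)\Gamma(\nu_j+q)}{\Gamma(\nu_j)\Gamma(b_j+q)}=\int_0^\infty(1-e^{-qx})\,\frac{e^{-b_jx}(1-e^{-a_jx})}{x(1-e^{-x})}\,dx.\tag{2}$$

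The second equality follows from the integral formula for the digamma function.

Call $X\ge0$ *regular* if its Laplace exponent is $\int_0^\infty(1-e^{-qx})\lambda(x)dx$, where $\lambda\ge 0$ is nonincreasing and $\int(x+x^2)\lambda(x)dx<\infty$. Each $X_j$ is regular by Eq. (2). Regularity is preserved by independent sums, by tilting with $e^{-qX}$ for $q\ge0$, and by multiplying $\lambda$ by a nonnegative constant.

**Lemma 1.** *(a) A regular $X$ has a log-concave distribution function, and $\mathbb P(X\le\mathbb EX)\ge1/e$.*

*(b) Let $X_1,\dots,X_k$ be independent and regular. If $K$ is a function of them that is nonincreasing and $c_i$-Lipschitz in each $X_i$, then for $\eta\ge0$,*
$$\log\mathbb E\,e^{\eta(K-\mathbb EK)}\le\tfrac12\eta^2\textstyle\sum_ic_i^2\,\mathrm{Var}(X_i).$$

*Proof.* Given in §S.1. □

### 2.2. Tail of the innovation probability

**Theorem 1.** *Take any hyper-parameters, any $k\ge1$ and any $\epsilon\in(0,1)$. Put $\Psi=\psi_1+\dots+\psi_k$. Let $I$ be the maximum of $\Psi(q)-q\log(1/\epsilon)$ over $q\ge0$, and put $\sigma^2=1+q^2|\Psi''(q)|$ at the maximizer. Then*

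$$\frac{e^{-I}}{13\,\sigma}\le\mathbb P(\alpha_k>\epsilon)\le\frac{e^{-I}}{\sigma}.$$

*Proof.* Given in §S.2. □

The choice $q=1$ shows that $e^{-I}\le\epsilon^{-1}\prod_{j\le k}(1-\mu_j)$, which gives Eq. (1). By the lower bound, no choice of parameters allows the upper bound to be improved by more than a factor of 13.

## 3. Number of atoms in a sequence of mini-batches

We now turn to $k_t$, the quantity that governs memory.

### 3.1. Background

**Waiting times.** Given the sticks, the waiting times between successive new atoms are independent geometric variables $N_j\ge1$ with success probabilities $\alpha_j$. Writing $T_k=N_1+\dots+N_k$, we have

$$\{k_{n+1}>k\}=\{T_k\le n\}.$$

Once the sticks are integrated out, the $N_j$ are dependent. The event can be caused by unusual sticks, by unusually short waits, or by both.

**The rate.** For $s\in[0,1]^k$ write $q_j=s_j+\dots+s_k$. For $n\ge k$ define

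$$\Lambda=\Lambda(n,k)=\max_{s\in[0,1]^k}\Big\{\sum_{j=1}^k\big[H(s_j)+\psi_j(q_j)\big]-nH(q_1/n)\Big\}.\tag{3}$$

Taking $s=0$ shows that $\Lambda\ge0$. For each fixed value of $q_1$ the maximization is concave.

**The dual problem.** For $\theta>0$ put $u=\log(e^\theta-1)$ and

$$F(\theta)=\max_{s\in[0,1]^k}\Big\{uq_1+\sum_{j=1}^k\big[H(s_j)+\psi_j(q_j)\big]\Big\}.\tag{4}$$

The objective is strictly concave. Let $V(\theta)=\sum_jq_j^2|\psi_j''(q_j)|$, evaluated at its maximizer. Finally, put $L=2+\log k$.

### 3.2. Tail of the number of atoms

Three lemmas lead to the main theorem. The first lets us pass from Laplace transforms to probabilities.

**Lemma 2.** *For any hyper-parameters, the sequence $\mathbb P(T_k\le n)$, $n\ge k$, is log-concave.*

*Proof.* Given in §S.3. □

The second identifies the Laplace transform. Although $k$ dependent variables are involved, $k$ enters the last term only through $\log L$.

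**Lemma 3.** *For all $\theta>0$ and $\eta\in(0,1]$,*

$$F(\theta)\le-\log\mathbb E\,e^{-\theta T_k}\le F(\theta)+8\eta V(\theta)+\frac{13+4\log(L/\eta)}{\eta}.$$

*Proof.* Given in §S.4. □

The third absorbs $V(\theta)$ into the rate.

**Lemma 4.** *We have $\Lambda=\sup_{\theta>0}\{F(\theta)-n\theta\}$. Moreover, for all $\theta>0$ and $c\in(0,1)$,*

$$F(\theta)-n\theta+\tfrac12(1-c)V(\theta)\le\Lambda/c.$$

*Proof.* Given in §S.5. □

**Theorem 2.** *There is an absolute constant $C$ such that, for every OSBP and all $n\ge k\ge1$,*

$$\Lambda\le-\log\mathbb P(k_{n+1}>k)\le\Lambda+C\big(\sqrt{\Lambda\ell}+\ell\big),\qquad \ell=\log(3+\Lambda+\log k).\tag{5}$$

*The same holds if each $1-v_j$ is a finite product of independent beta variables, with $\psi_j$ the Laplace exponent of $-\log(1-v_j)$.*

*Proof.* Given in §S.6. □

Consequently $-\log\mathbb P(k_{n+1}>k)\sim\Lambda$ whenever $\Lambda/\log\log(k+2)\to\infty$. The hyper-parameters may vary arbitrarily with $j$ and with $n$, and no scaling relation between $k$ and $n$ is required. Each $s\in[0,1]^k$ gives a valid bound on the prior probability of exceeding a budget of $k$ atoms. The theorem says that in this regime the best of these bounds has the correct exponent.

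### 3.3. Properties of the rate

**Sharpness of the error.** When $\Lambda=0$, the error in Eq. (5) has order $\log\log k$. This order is attained.

**Theorem 3.** *There are hyper-parameters and integers $n\ge k$, with $k\to\infty$, for which $\Lambda=0$ and*
$$-\log\mathbb P(k_{n+1}>k)\ge(\tfrac12-o(1))\log\log k.$$

*Proof.* Given in §S.7. □

**Prediction over many mini-batches.** Suppose the first $t$ draws show $\kappa$ atoms with counts $g_1,\dots,g_\kappa$, and put $h_j=\sum_{l>j}g_l$. Let $\psi_j^*$ be Eq. (2) for a $Beta(a_j+g_j-1,b_j+h_j)$ stick.

**Corollary 1.** *The conditional probability that the next $n$ draws open at least $k$ atoms satisfies the bounds of Eq. (5), with $(\psi_1,\psi_2,\psi_3,\dots)$ replaced in Eq. (3) by $(\psi_1^*+\dots+\psi_\kappa^*,\ \psi_{\kappa+1},\ \psi_{\kappa+2},\dots)$.*

*Proof.* Given in §S.8. □

For $n=k=1$ we get $e^{-\Lambda}=\exp(-\sum_j\psi_j^*(1))$. This is exactly the predictive probability of a new atom in Theorem 3 of Das et al. (2015).

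### 3.4. Two hyper-parameter settings

**Linearly growing precisions.** In this setting the rate has a continuum limit.

**Corollary 2.** *Suppose $a_j\to a$ and $b_j/j\to b$, with $a,b\in(0,\infty)$. For $x\in(0,1]$,*

$$-\frac1n\log\mathbb P(k_{n+1}>xn)\to\sup_s\Big\{\int_0^x\Big[H(s(y))+a\log\Big(1+\frac{q(y)}{by}\Big)\Big]dy-H(q(0))\Big\},$$

*where $s$ ranges over measurable maps $[0,x]\to[0,1]$ and $q(y)=\int_y^xs$.*

*Proof.* Given in §S.8. □

Pitman–Yor processes with positive discount lie on the line $a+b=1$.

**The SUMO prior.** SUMO uses $\mu_j=1-r$ and $\nu_j=\gamma r^{j-1}$, for constants $\gamma>0$ and $r\in(0,1/2)$. The sum of the exponents in Eq. (2) then telescopes, so a direct computation describes the typical behavior.

**Theorem 4.** *Under the SUMO prior, $k^{-1}\log\log(1/\alpha_k)\to\log(1/r)$ almost surely, and*

$$\sup_{k\ge1}\big|\mathbb P(k_t\le k)-t^{-\gamma r^k}\big|\to0\quad\text{as }t\to\infty.$$

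*Proof.* Given in §S.9. □

The decay of $\alpha_k$ is therefore doubly exponential. The count $k_t$ is unbounded, but its difference from $\log\log t/\log(1/r)$ is bounded in probability.

## 4. Related work

The partition induced by an OSBP is partially exchangeable in the sense of Pitman (1995). Gnedin (2006) records the waiting-time representation. He proves a strong law and a central limit theorem for $k_t$ when the $X_j$ are identically distributed with finite variance.

The closest results to Theorem 2 concern the Ewens–Pitman family. Feng & Hoppe (1998) found its large deviations, and Favaro et al. (2018) its moderate deviations. Bercu & Favaro (2025) proved a finite-sample upper bound with the Feng–Hoppe exponent. These works use exact formulas special to that family, which can give finer information there than Eq. (5). Theorem 2 applies to arbitrary beta sticks.

For Theorem 1, the closest work is that of Jain & Pruitt (1987), who estimate lower tails of subordinators in terms of the exponent $I$. Zhang & Zhou (2018) bound the tails of a single beta variable from both sides, up to constants in the exponent. Jensen (1991) uses log-concavity to obtain uniform saddlepoint approximations. The constants in Theorem 1 depend neither on the number of factors nor on their parameters.

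Several of our tools are classical. These include exponential tilting, the inequality of Harris (1960), and the convolution theorem for monotone hazard rates (Barlow et al., 1963). The conjugate bound on $\log(1+e^y)$ is standard in variational inference (Jordan et al., 1999). The comparison of weighted laws in §S.3 is a known property of the hazard rate order (Capéraà, 1988).

## 5. Conclusion

For every OSBP, one scalar maximization gives the upper tail of the innovation probability within a factor of 13. The rate in Eq. (3) gives the exponent for the upper tail of the number of atoms, before or after conditioning on earlier draws. The $\log\log k$ term in Eq. (5) has optimal order. We do not know whether the same is true of $\sqrt{\Lambda\ell}$.

---

# Supplementary material

We use three standard facts.

- **(A)** Two coordinatewise nonincreasing functions of independent variables have nonnegative covariance (Harris, 1960).
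- **(B)** Log-concavity of distribution functions is preserved by convolution. After reflection, this is the theorem of Barlow et al. (1963) on increasing hazard rates.
- **(C)** Let $U$ have a log-concave density $g$, distribution function $G$ and variance $\sigma^2$. Then $G$ and $1-G$ are log-concave, $\mathbb P(U\ge\mathbb EU)\ge1/e$, and $\sup g\le1/\sigma$ (Lovász & Vempala, 2007, Section 5). Also $\sup g\ge1/(\sqrt{12}\,\sigma)$, as holds for every density.

## S.1. Proof of Lemma 1

(a) Suppose first that $\lambda$ is bounded with bounded support, and let $c=\int\lambda$. For $N>c$ consider the law

$$(1-c/N)\,\mathrm{Unif}[0,N^{-2}]+N^{-1}\lambda(x)dx.$$

Its density is nonincreasing on $(0,\infty)$, so its distribution function is log-concave. By (B), so is that of its $N$-fold convolution, which converges weakly to the law of $X$. Log-concavity passes to weak limits. For general $\lambda$, approximate by $\min(\lambda,N)\mathbf 1_{(0,N]}$.

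Let $G$ be the distribution function of $X$. Then $G(X)$ stochastically dominates a uniform variable. Jensen's inequality gives $\log G(\mathbb EX)\ge\mathbb E\log G(X)\ge-1$.

(b) For one variable, write $-cX=K+K'$. Both terms are nonincreasing in $X$. By (A) and Jensen's inequality,

$$\mathbb Ee^{-\eta c(X-\mathbb EX)}\ge\mathbb Ee^{\eta(K-\mathbb EK)}\,\mathbb Ee^{\eta(K'-\mathbb EK')}\ge\mathbb Ee^{\eta(K-\mathbb EK)}.$$

The logarithm of the left side is $\int(e^{-\eta cx}-1+\eta cx)\lambda(x)dx\le\eta^2c^2\mathrm{Var}(X)/2$. For several variables, apply this to each increment of the martingale $\mathbb E[K\mid X_1,\dots,X_i]$. □

## S.2. Proof of Theorem 1

Put $x=\log(1/\epsilon)$ and $S=S_k$. The law of $S$ is continuous, so $\mathbb P(\alpha_k>\epsilon)=\mathbb P(S\le x)$. The derivative $\Psi'$ decreases strictly from $\mathbb ES$ to $0$, so the maximizer $q$ exists and is unique. If $q=0$, then $x\ge\mathbb ES$, $I=0$ and $\sigma=1$, and Lemma 1(a) gives the claim.

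Suppose $q>0$, and define $d\mathbb Q=e^{\Psi(q)-qS}d\mathbb P$. Under $\mathbb Q$, the variable $S$ is regular with mean $x$ and variance $|\Psi''(q)|$. Let $E$ be an independent standard exponential variable and put $U=q(S-x)+E$. Under $\mathbb Q$, this has mean 1, variance $\sigma^2$ and density

$$g(y)=\mathbb E_{\mathbb Q}\big[e^{q(S-x)-y};\ q(S-x)\le y\big]=e^{I-y}\,\mathbb P(S\le x+y/q).$$

This density is continuous, and it is log-concave by Lemma 1(a). Hence $e^I\mathbb P(S\le x)=g(0)\le1/\sigma$ by (C).

Let $G$ be the distribution function of $U$. The ratio $g/G$ is nonincreasing and $g/(1-G)$ is nondecreasing. Thus $g(y)\le g(0)/G(0)$ for $y\ge0$, and $g(y)\le g(0)/(1-G(0))$ for $y\le0$. It follows that

$$g(0)\ge\min\{G(0),1-G(0)\}\big/(\sqrt{12}\,\sigma).$$

By (C), $1-G(0)\ge1-G(1)\ge1/e$. By Lemma 1(a),

$$G(0)=\mathbb E_{\mathbb Q}[1-e^{q(S-x)};\,S\le x]=\mathbb Q(S\le x)-g(0)\ge1/e-g(0).$$

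Therefore $g(0)(1+\sqrt{12}\,\sigma)\ge1/e$. Since $\sigma\ge1$ and $e(1+\sqrt{12})<13$, the lower bound follows. □

## S.3. Proof of Lemma 2

Call a nonzero, nondecreasing sequence $\varphi$ with $\varphi(0)=0$ *admissible* if

$$e_\varphi(n)=n\big(\varphi(n)-\varphi(n-1)\big)/\varphi(n)$$

is nonincreasing on $\{\varphi>0\}$. We set $\varphi(-1)=0$. An admissible sequence is log-concave there, because $\varphi(n-1)/\varphi(n)=1-e_\varphi(n)/n$ is nondecreasing. We show that two operations preserve admissibility.

**Shifting.** If $\tilde\varphi(n)=\varphi(n-1)$, then $e_{\tilde\varphi}(n)=\frac n{n-1}e_\varphi(n-1)$, which is nonincreasing.

**Thinning.** Let $W\sim Beta(b,a)$, and given $W$ let $M_n$ be binomial with parameters $n$ and $W$. Put $\varphi^*(n)=\mathbb E\varphi(M_n)$. Deleting one of the $n$ trials uniformly at random gives

$$n\big(\varphi^*(n)-\varphi^*(n-1)\big)=\mathbb E\big[M_n(\varphi(M_n)-\varphi(M_n-1))\big].$$

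So $e_{\varphi^*}(n)$ is the mean of $e_\varphi$ under the law of $M_n$ reweighted by $\varphi$. It suffices to show that this reweighted law increases stochastically with $n$.

Write $p_n(m)=\mathbb P(M_n=m)=\binom nm(b)_m(a)_{n-m}/(a+b)_n$ and $R_n(m)=\mathbb P(M_n\ge m)$. We claim that

$$R_n(m)/R_{n+1}(m)\ \text{ is nonincreasing for }0\le m\le n+1.\tag{S1}$$

If $a\ge1$, then $p_n(m)/p_{n+1}(m)$ is proportional to $(n+1-m)/(a+n-m)$ for $m\le n$ and vanishes at $n+1$. It is nonincreasing, so the ratio of tail sums is too.

If $a<1$, deleting a trial gives

$$\frac{R_n(m)}{R_{n+1}(m)}=1-\frac{m\,p_{n+1}(m)}{(n+1)R_{n+1}(m)}.$$

For $m\ge1$, the numerator $m\,p_{n+1}(m)$ is proportional to $\frac{(b)_m}{(m-1)!}\cdot\frac{(a)_{n+1-m}}{(n+1-m)!}$. Both factors increase with $m$, while $R_{n+1}(m)$ decreases. This proves Eq. (S1).

Now put $\Delta_l=\varphi(l)-\varphi(l-1)\ge0$. For $m\le n$,

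$$\frac{\mathbb E[\varphi(M_n);M_n\ge m]}{R_n(m)}=\varphi(m)+\sum_{l>m}\Delta_l\frac{R_n(l)}{R_n(m)},$$

$$\frac{\mathbb E[\varphi(M_n);M_n<m]}{R_n(m)}=\sum_{1\le l<m}\Delta_l\Big(\frac{R_n(l)}{R_n(m)}-1\Big).$$

By Eq. (S1), replacing $n$ by $n+1$ cannot decrease the first quantity or increase the second. Hence the reweighted probability of $\{M_n\ge m\}$ does not decrease. For $m>n$ this is trivial. So $\varphi^*$ is admissible. By repetition, the same holds when $W$ is a finite product of independent beta variables.

**Recursion.** Let $\varphi_j(n)$ be the analogue of $\mathbb P(T_k\le n)$ built from the sticks $v_j,\dots,v_k$ alone. Realize each trial by first tossing a coin with success probability $1-v_j$. The first success ends the first wait. Each later success serves as one trial for the sticks $v_{j+1},\dots,v_k$.

Thus $\varphi_j$ arises from $\varphi_{j+1}$ by shifting and then thinning with $W=1-v_j$. Also, $\varphi_k$ is a thinning of the admissible sequence $\mathbf 1\{n\ge1\}$. By induction, $\varphi_1(n)=\mathbb P(T_k\le n)$ is admissible. □

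## S.4. Proof of Lemma 3

**Step 1: an exact identity.** Let $f(y)=\log(1+e^y)$. Then $f(y)=\max_{s\in[0,1]}\{sy+H(s)\}$, attained at $s=f'(y)$. The Laplace transform of a geometric variable gives

$$\mathbb Ee^{-\theta T_k}=\mathbb E\exp\Big(-\sum_jf(u+S_j)\Big).$$

Let $s$ be the maximizer in Eq. (4). It is interior, because $H$ has infinite slope at both endpoints and each $\psi_j'$ is bounded. The first-order conditions are

$$s_j=f'(u+m_j),\qquad m_j=\sum_{i\le j}\psi_i'(q_i).$$

Define $d\mathbb Q=\prod_je^{\psi_j(q_j)-q_jX_j}d\mathbb P$. Under $\mathbb Q$ the $X_j$ are independent and regular, with variances $w_j=|\psi_j''(q_j)|$. The variable $Y_j=S_j-m_j$ has mean zero and variance $\sigma_j^2=w_1+\dots+w_j$. Put

$$d_j=f(u+S_j)-f(u+m_j)-s_jY_j\ge0,\qquad D=\sum_jd_j.$$

We have $f(u+S_j)=s_j(u+S_j)+H(s_j)+d_j$ and $\sum s_jS_j=\sum q_jX_j$. Hence

$$\mathbb Ee^{-\theta T_k}=e^{-F(\theta)}\,\mathbb E_{\mathbb Q}e^{-D}.\tag{S2}$$

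This proves the first inequality of the lemma. In the remaining steps all expectations are under $\mathbb Q$, and $V=\sum q_j^2w_j$. Since $q_j$ decreases in $j$,

$$q_j\sigma_j\le\sqrt V,\qquad\sum_js_jq_j\sigma_j^2=\sum_iw_i\sum_{j\ge i}s_jq_j\le V.\tag{S3}$$

**Step 2: a barrier event.** Put $\tau_1=\min(-u,m_k)$ and $\tau_0=\max(0,\tau_1-\log k)$. Call an index $j$

- *early* if $m_j<\tau_0$;
- *middle* if $\tau_0\le m_j\le\tau_1$;
- *late* if $m_j>\tau_1$.

Since $m_j>0$, each index has exactly one type. A late index has $u+m_j>0$, so $s_j>1/2$. If an early index exists, then $\tau_0=\tau_1-\log k$.

Let $i$ be the first index that is not early. It exists because $\tau_0\le m_k$. Enlarging the probability space, write $X_i=X'+X''$ as a sum of independent regular variables whose Lévy densities are multiples of that of $X_i$. Choose the multiples so that $S_*=S_{i-1}+X'$ has mean $\tau_0$, where $S_0=0$. Put $Y_*=S_*-\tau_0$ and

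$$\mathcal A=\{Y_*\le0\}\cap\{Y_j-Y_*\le1\text{ for all middle }j\}.$$

The two events are independent. The first has probability at least $1/e$ by Lemma 1(a).

Along the middle indices, $1-(Y_j-Y_*)$ is a martingale started from 1. Because $S_j\ge S_*$, it is at most $1+m_j-\tau_0\le L$. Stop it when it first becomes negative. The stopped value has mean 1, is at most $L$ on the second event, and is negative otherwise. So the second event has probability at least $1/L$, and

$$\log(1/\mathbb Q(\mathcal A))\le1+\log L.\tag{S4}$$

**Step 3: the size of $D$ on $\mathcal A$.** Let $\chi(y)=\min(y,y^2)$ and $K=\sum_js_j\chi(|Y_j|)$. On $\mathcal A$ every middle index has $Y_j\le1$, so three cases cover all indices.

- If $Y_j\le1$, then $d_j=\log(1-s_j+s_je^{Y_j})-s_jY_j\le s_j(e^{Y_j}-1-Y_j)\le s_j\chi(|Y_j|)$.
- If $j$ is late, then $0\le f'\le1$ and $f''\le1/4$ give $d_j\le\chi(|Y_j|)\le2s_j\chi(|Y_j|)$.
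- If $j$ is early and $Y_j>1$, then $S_j\le S_*\le\tau_0$ gives $d_j\le f(u+S_j)\le e^{u+\tau_0}\le1/k$.

Thus $D\le1+2K$ on $\mathcal A$.

**Step 4: the mean of $K$.** First consider the indices with $q_j\ge1/L$. For $y\ge0$,

$$\chi(y)\le\eta q_jy^2+\mathbf 1\{q_j<1/\eta\}/(4\eta q_j).$$

The indices with $1/L\le q_j<1/\eta$ are consecutive. For the last of them $s_j/q_j\le1$. For the others, $s_j/q_j=1-q_{j+1}/q_j\le\log(q_j/q_{j+1})$. By Eq. (S3), the indices with $q_j\ge1/L$ therefore contribute to $\mathbb EK$ at most

$$\eta V+\frac{1+\log(L/\eta)}{4\eta}.$$

Next let $j$ be early. Since $u+\tau_1\le0$ and $\tau_1\le m_k$,

$$s_j\le e^{u+\tau_1}/k\le2f'(u+\tau_1)/k\le2s_k/k\le2q_j/k.$$

As $\mathbb E\chi(|Y_j|)\le\sigma_j$, Eq. (S3) shows that the early indices contribute at most $2\sqrt V$.

The remaining indices have $s_j\le q_j<1/L\le1/2$, so they are middle indices. Their weights $s_j$ sum to at most $\min(q_i,1/L)$. For each of them,

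$$\mathbb E|Y_j|\le\mathbb E|Y_*|+2\,\mathbb E(S_j-S_*)\le\sigma_i+2\log k.$$

They contribute at most $\sqrt V+2$. Adding the three bounds and using $3\sqrt V\le\eta V+9/(4\eta)$ gives

$$\mathbb EK\le2\eta V+\frac{9/2+\frac14\log(L/\eta)}\eta.\tag{S5}$$

**Step 5: conditioning on $\mathcal A$.** Write $K=K_++K_-$, where $K_\pm=\sum_js_j\chi(Y_j^\pm)$. Regard these as functions of the independent variables $X'$, $X''$ and $X_j$, $j\ne i$. Then $K_+$ is nondecreasing and $\mathbf 1_{\mathcal A}$ is nonincreasing. By (A), $\mathbb E[K_+\mid\mathcal A]\le\mathbb EK_+$.

The function $K_-$ is nonincreasing and $2q_j$-Lipschitz in each $X_j$. By Jensen's inequality and Lemma 1(b),

$$\exp\big(\eta\,\mathbb E[K_--\mathbb EK_-\mid\mathcal A]\big)\le e^{2\eta^2V}/\mathbb Q(\mathcal A).$$

Combining these with Eqs. (S4) and (S5),

$$\mathbb E[K\mid\mathcal A]\le4\eta V+\frac{11/2+\frac54\log(L/\eta)}\eta.$$

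Finally, Jensen's inequality and Step 3 give

$$-\log\mathbb Ee^{-D}\le\log(1/\mathbb Q(\mathcal A))+1+2\,\mathbb E[K\mid\mathcal A]\le8\eta V+\frac{13+4\log(L/\eta)}\eta.$$

Substituting in Eq. (S2) completes the proof. □

## S.5. Proof of Lemma 4

We have $\theta=f(u)$ and $\sup_{u\in\mathbb R}\{uq_1-nf(u)\}=-nH(q_1/n)$. Exchanging the suprema over $u$ and $s$ proves the first claim.

Put $p=1-e^{-\theta}$. Then $us_j+H(s_j)=\theta-\mathrm{KL}(s_j\|p)$, so

$$F(\theta)-n\theta=-(n-k)\theta+\max_s\sum_j\big[\psi_j(q_j)-\mathrm{KL}(s_j\|p)\big].\tag{S6}$$

Let $s$ be the maximizer and let $\theta'=-\log(1-cp)$. Convexity gives $\theta'\le c\theta$, and joint convexity of relative entropy gives $\mathrm{KL}(cs_j\|cp)\le c\,\mathrm{KL}(s_j\|p)$.

Since $|\psi_j''|$ is nonincreasing, the function $\psi_j(y)+\frac12|\psi_j''(q_j)|y^2$ is concave on $[0,q_j]$. It vanishes at 0, so

$$\psi_j(cq_j)\ge c\,\psi_j(q_j)+\tfrac12c(1-c)q_j^2|\psi_j''(q_j)|.$$

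Use $cs$ as a trial vector in Eq. (S6) at $\theta'$. As $n\ge k$, this yields

$$\Lambda\ge F(\theta')-n\theta'\ge c\,[F(\theta)-n\theta]+\tfrac12c(1-c)V(\theta).\qquad\square$$

## S.6. Proof of Theorem 2

Lemmas 3 and 4 use only that the $X_j$ are independent, regular and nonzero, and §S.3 covers products of beta variables. The argument below therefore proves both statements of the theorem.

Write $\varphi(m)=\mathbb P(T_k\le m)$ and $J=-\log\varphi(n)$. Markov's inequality and Lemma 3 give $J\ge F(\theta)-n\theta$ for every $\theta>0$. By Lemma 4, $J\ge\Lambda$.

For the converse, let $\theta_0=\log(\varphi(n+1)/\varphi(n))$. It is positive because $\mathbb P(T_k=n+1)>0$. By Lemma 2,

$$\log\varphi(m)\le-J+\theta_0(m-n)\quad\text{for all }m\ge k.$$

Fix $\delta\in(0,1]$, and put $\eta=\delta/34$ and $\theta=(1-\eta)\theta_0$. The variable $\varphi(T_k)$ stochastically dominates a uniform variable. Hence

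$$\mathbb Ee^{-\theta(T_k-n)}\le e^{-(1-\eta)J}\,\mathbb E\,\varphi(T_k)^{-(1-\eta)}\le e^{-(1-\eta)J}/\eta.$$

Take logarithms, then apply Lemma 3 and Lemma 4 with $c=1-16\eta$:

$$(1-\eta)J\le F(\theta)-n\theta+8\eta V(\theta)+\frac{13+5\log(L/\eta)}\eta\le\frac\Lambda{1-16\eta}+\frac{13+5\log(L/\eta)}\eta.$$

Since $(1-\eta)^{-1}(1-16\eta)^{-1}\le1+34\eta$ and $L\ge2$, we obtain

$$J\le(1+\delta)\Lambda+\frac C\delta\log\frac L\delta.$$

Choose $\delta=1$ if $\Lambda\le\ell$, and $\delta=\sqrt{\ell/\Lambda}$ otherwise. In both cases $\log(L/\delta)\le3\ell/2$, and Eq. (5) follows. □

## S.7. Proof of Theorem 3

Let $k=4^N-1$ and $n=4N\cdot4^N$. Divide $1,\dots,k$ into $2N$ consecutive blocks, the $i$th of length $2^{2N-i}$. Give the first stick of each block the law $Beta(1,1/\log2)$, and every other stick the law $Beta(1,k/\log2)$. The corresponding $X_j$ are exponential, with means $\log2$ and $(\log2)/k$.

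In block $i$ we have $e^{\mathbb ES_j}\le2^{i+1}$, so $\sum_je^{\mathbb ES_j}\le n$. Using $\psi_j(q)\le q\,\mathbb EX_j$ and Bernoulli's inequality,

$$F(\theta)\le\sum_j\log\big(1+(e^\theta-1)e^{\mathbb ES_j}\big)\le\theta\sum_je^{\mathbb ES_j}\le n\theta.$$

Thus $\Lambda=0$.

Let $Z_i$ be the sum of the $X_j$ at the starts of the first $i$ blocks, minus $i\log2$. This is a centered random walk. Let $h=\log(8N)$ and $\tau=\min\{i:Z_i>h\}$.

Condition on sticks for which $\tau\le N$. The waits in block $\tau$ stochastically dominate $2^{2N-\tau}\ge2^N$ independent geometric variables of mean $2^\tau\cdot8N$. The sum of these has mean $2n$ and variance at most $(2n)^22^{-N}$. By Chebyshev's inequality,

$$\mathbb P(T_k\le n)\le\mathbb P(\tau>N)+4\cdot2^{-N}.$$

By lack of memory, the overshoot $Z_\tau-h$ has mean $\log2$ given $\tau$. Optional stopping therefore gives $\mathbb E[h-Z_N;\tau>N]\le h+\log2$. By (A), the left side is at least

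$$\mathbb E[(h-Z_N)^+]\,\mathbb P(\tau>N)\ge\mathbb E[Z_N^-]\,\mathbb P(\tau>N).$$

By the central limit theorem, $\mathbb E[Z_N^-]$ is at least a constant multiple of $\sqrt N$. Hence $\mathbb P(T_k\le n)=O(N^{-1/2}\log N)$. Since $\log N=\log\log k+O(1)$, the claim follows. □

## S.8. Proofs of the corollaries

**Corollary 1.** The likelihood of the observed allocations is $\prod_{j\le\kappa}v_j^{g_j-1}(1-v_j)^{h_j}$. The sticks therefore remain independent, with the stated beta laws for $j\le\kappa$ and their prior laws for $j>\kappa$ (compare Lemma 2 of Das et al., 2015). Given the sticks, the future waits are independent geometric variables with success probabilities $\alpha_\kappa,\alpha_{\kappa+1},\dots$. Apply the last statement of Theorem 2, with $\alpha_\kappa$ as the first factor. □

**Corollary 2.** Put $k=\lfloor xn\rfloor$. By Theorem 2, it suffices to show that $\Lambda(n,k)/n$ has the stated finite limit.

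The derivative $\psi_j'(q)$ is the integral of $(\log\Gamma)''$ over $[b_j+q,\,b_j+a_j+q]$, and $(\log\Gamma)''(y)\sim1/y$ as $y\to\infty$. Hence

$$\psi_j(q)=(1+o(1))\,a\log(1+q/(bj))\quad\text{as }j\to\infty,$$

uniformly in $q>0$. For fixed $j$ and $q\le n$, both sides are $O(\log n)$. Also $\sum_{j\le n}\log(1+n/(bj))=O(n)$. So replacing $\psi_j(q)$ by $a\log(1+q/(bj))$ changes $\Lambda$ by $o(n)$.

Identify $s\in[0,1]^k$ with the step function equal to $s_j$ on $((j-1)/n,j/n]$ and to 0 on $(k/n,x]$. On the $j$th cell, $|q(y)-q_j/n|\le1/n$. The function $\log(1+q/(by))$ is uniformly continuous in $(y,q)\in[y_0,1]\times[0,1]$ for each $y_0>0$. It is dominated by the decreasing integrable function $\log(1+1/(by))$. Therefore the discrete objective divided by $n$ differs from the continuum objective by $o(1)$, uniformly in $s$.

Conversely, take any measurable $s$, average it over each cell, and set it to 0 on $(k/n,x]$. This moves $q$ by at most $2/n$. By concavity, it lowers $\int H(s)$ by at most $(\log2)/n$. The two suprema thus differ by $o(1)$. □

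## S.9. Proof of Theorem 4

Here $b_j=\nu_{j+1}$, so summing Eq. (2) gives $\alpha_k\sim Beta(\beta_k,\gamma-\beta_k)$ with $\beta_k=\gamma r^k$. This also follows from Lemma 1 of Das et al. (2015). On $(0,1/2]$ the density is $\beta_k(1+O(\beta_k))\,y^{\beta_k-1}(1+O(y))$. Hence, uniformly in $0<y\le1/2$,

$$\mathbb P(\alpha_k\le y)=y^{\beta_k}+O(\beta_k).\tag{S7}$$

The probability that $\beta_k\log(1/\alpha_k)\notin[k^{-2},k]$ is therefore $O(k^{-2})$. The Borel–Cantelli lemma gives the first claim.

Next, $\{k_t\le k\}=\{T_k\ge t\}$. Given the sticks, $T_k<t$ has probability at most $t\alpha_k$, and $T_k\ge t$ has probability at most $k/(t\alpha_k)$. Thus

$$\mathbb P\Big(\alpha_k\le\frac1{t\log t}\Big)-\frac1{\log t}\le\mathbb P(k_t\le k)\le\mathbb P\Big(\alpha_k\le\frac{k\log t}t\Big)+\frac1{\log t}.$$

Fix $M>1/r$. If $\beta_k\log t\in[1/M,M]$, then $k=O(\log\log t)$, and Eq. (S7) shows that both bounds equal $t^{-\beta_k}+o(1)$ uniformly.

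Both $\mathbb P(k_t\le k)$ and $t^{-\beta_k}$ are nondecreasing in $k$. For large $t$, at the two ends of this range of $k$, the value $t^{-\beta_k}$ is at most $e^{-rM}$ and at least $e^{-1/(rM)}$, respectively. Letting $M\to\infty$ gives uniform convergence over all $k$. □
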